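\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Prof}{\mathsf P}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Poi}{Poisson}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title[Black-box amplification]{Black-box amplification of exchangeable partitions, feature allocations and random multisets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far a sample from an exchangeable partition can be enlarged by an algorithm that knows nothing about its law. The partition of $n$ points can be turned into a partition of $n+m$ points with the correct law, up to a total variation error that vanishes uniformly over all infinite exchangeable partitions, if and only if $m=o(n^{5/6})$. The same threshold holds for the combinatorial structure of Bernoulli or negative binomial processes directed by an unknown base measure, provided the expected size of one term is bounded. If, in addition, the expected number of distinct atoms grows at most like $n^\alpha$, for a known $\alpha\in(0,1]$, the threshold becomes $n^{1-\alpha/(2+4\alpha)}$. No logarithmic factors are lost. The construction is an urn scheme whose blocks grow at smoothed Good--Turing rates.
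\end{abstract}

\maketitle

\section{Introduction}

The \emph{combinatorial structure} of a sequence of multisets is what remains when the names of the elements are forgotten. Exchangeable partitions, the feature allocations of the Indian buffet process, and their count-valued analogues all arise in this way from sequences that are conditionally i.i.d.\ given a random \emph{base measure} $B$. Heaukulani and Roy (2019) showed that negative binomial processes can be built from Bernoulli processes by a \emph{black box}, which knows neither $B$ nor its law. Their construction is exact, and it spends at least one input term on each output term.

In this article we ask whether a black box can return more terms than it receives, if a small error in total variation is allowed. Given the combinatorial structure of $n$ terms, it must produce an object distributed almost like the combinatorial structure of $n+m$ terms. Only the law of the output matters: it need not predict the true continuation of the sequence. Theorem~\ref{thm:main} gives the following answers.
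\begin{enumerate}
\item For the class of all infinite exchangeable partitions, the least worst-case error tends to zero if and only if $m=o(n^{5/6})$. It tends to one if $m/n^{5/6}\to\infty$.
\item The same is true for Bernoulli and negative binomial processes with an arbitrary random base measure, under a bound on the expected size of one term.
\item If the expected number of distinct atoms is also bounded by a given multiple of $n^\alpha$, with $\alpha\in(0,1]$, then $5/6$ is replaced by $1-\alpha/(2+4\alpha)$.
\end{enumerate}

The least error is a Le Cam deficiency between experiments of two sizes. For i.i.d.\ observations it was studied by Le Cam (1974) and Mammen (1986), and later, under the name \emph{sample amplification}, by Axelrod et al.\ (2020, 2024); see Feldman et al.\ (2026) for a recent application. Axelrod et al.\ (2020) showed that a labeled sample from an unknown law on $k$ symbols can be enlarged by order $n/\sqrt k$ points and no more. When the number of symbols is unrestricted, as in Bayesian nonparametrics, not even one labeled point can be added. Our results show how much becomes possible once the labels are discarded.

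The literature on large alphabets has identified $n^{1/3}$ as the effective dimension of an unlabeled sample. Up to logarithms, it is the redundancy of compressing such a sample (Acharya et al., 2013). Likewise, $n^{-2/3}$ is the best relative entropy regret in competitive estimation of the law of the next point (Orlitsky and Suresh, 2015; Han et al., 2025). Errors of that size become appreciable after about $n^{2/3}$ steps, so these bounds do not reach $n^{5/6}$. Nor do the amplification theorems for i.i.d.\ data give this rate, since an unlabeled sample is a mixture over all assignments of labels. Such permutation mixtures were studied by Han and Niles-Weed (2024). We need a different estimate for them, a Fisher information bound whose constant does not depend on the number of blocks (Lemma~\ref{lem:hide}).

Section~\ref{sec:prelims} fixes notation and states the main theorem. Section~\ref{sec:urn} gives the construction for Poisson block sizes, and Section~\ref{sec:lower} proves its optimality in that setting. Section~\ref{sec:fixed} carries both results over to the three models above. Some elementary estimates are collected in the appendix.

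\section{Notation and background}\label{sec:prelims}

Total variation distance is normalized to lie in $[0,1]$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute in Sections~\ref{sec:urn} and~\ref{sec:lower}, and we make no attempt to optimize them.

\subsection{Exchangeable sequences of multisets}

Let $B=\tilde B+\sum_{i\ge1}p_i\delta_{\gamma_i}$ be a random finite measure on an uncountable Polish space $\Omega$, with diffuse part $\tilde B$ and distinct atoms $\gamma_i$. Given $B$, let $X_1,X_2,\dots$ be i.i.d.\ finite multisets from one of three models.
\begin{enumerate}
\item \emph{Partitions.} Here $B(\Omega)=1$, and $X_n$ is a single point with law $B$. Every infinite exchangeable partition arises in this way (Kingman, 1978).
\item \emph{Bernoulli processes.} Here $p_i\le1$. The multiplicities $X_n\{\gamma_i\}$ are independent $\mathrm{Bernoulli}(p_i)$ variables, and $X_n$ also contains an independent Poisson process with intensity $\tilde B$.
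\item \emph{Negative binomial processes}, with a known parameter $r>0$. Here $p_i<1$. The multiplicities are independent with law $\mathrm{NB}(r,p_i)$, which gives mass $(r)_kp_i^k(1-p_i)^r/k!$ to $k$, and the Poisson process has intensity $r\tilde B$.
\end{enumerate}
The \emph{weight} $w_i$ is the mean multiplicity of $\gamma_i$ in one term. It equals $p_i$ in the first two models and $rp_i/(1-p_i)$ in the third. We write $w_0$ for the mean number of points contributed by $\tilde B$.

For $\alpha\in(0,1]$ and $M\ge2$, let $\mathcal S(\alpha,M)$ be the class of laws of $B$ such that
\begin{equation}\label{eq:class}
\EE\sum_{i\ge0}w_i\le M,\qquad
\EE\Big[sw_0+\sum_{i\ge1}\min(1,sw_i)\Big]\le Ms^\alpha\quad\text{for all }s\ge1 .
\end{equation}
Non-random $B$ are allowed. The second expectation is comparable to the expected number of distinct points in $s$ terms. When $\alpha=1$, the second condition follows from the first, and for partitions there is then no restriction at all. For $\alpha<1$ and suitable $M$, examples are the Pitman--Yor partition and the stable Indian buffet process (Teh and G\"or\"ur, 2009) with discount $\alpha$.

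\subsection{Combinatorial structures and profiles}

The combinatorial structure $\mathcal C_n$ is the multiset of nonzero vectors $(X_1\{s\},\dots,X_n\{s\})$, $s\in\Omega$. We call each such vector a \emph{block}, and the sum of its entries its \emph{size}. The \emph{profile} $\Phi$ is the multiset of block sizes, and $\Phi_x$ is the number of blocks of size $x$.

Given the profile, the law of $\mathcal C_n$ does not depend on $B$. In the first model it is a uniform partition with the given block sizes. In the second, the blocks independently choose uniform subsets of the terms. In the third, they are split by independent Dirichlet-multinomial$(r,\dots,r)$ draws. We may therefore work with profiles throughout.

\subsection{Poisson profiles}

Let $\lambda=(\lambda_0;\lambda_1,\lambda_2,\dots)$ be non-negative with finite sum $|\lambda|$. Take independent $Z_i\sim\Poi(\lambda_i)$. We denote by $\Prof_\lambda$ the law of the profile made of the nonzero values among $Z_1,Z_2,\dots$, together with $Z_0$ further blocks of size one. For $d\ge1$, put
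\[
D_d(\lambda)=\lambda_0/d^2+\sum_{i\ge1}\min(1,\lambda_i/d^2).
\]

\subsection{Summary}

Fix one of the three models, $\alpha\in(0,1]$ and $M\ge2$. The least error of a black box that adds $m$ terms to $n$ is
\[
\delta(n,m)=\inf_K\ \sup_{\mathcal S(\alpha,M)}
\big\|\mathrm{Law}(\mathcal C_n)K-\mathrm{Law}(\mathcal C_{n+m})\big\|_{\TV},
\]
where $K$ ranges over Markov kernels.

\begin{thm}\label{thm:main}
Put $m_n=n^{1-\alpha/(2+4\alpha)}$. There are constants $c,C>0$ and a sequence $\eta_n\to0$, depending only on the model (including $r$), $\alpha$ and $M$, such that for all $n,m\ge1$, with $y=m/m_n$,
\[
\max\big\{c\min(1,y),\ 1-C/y^2\big\}-\eta_n\ \le\ \delta(n,m)\ \le\ Cy+\eta_n .
\]
In particular, as $n\to\infty$, we have $\delta(n,m)\to0$ if and only if $m=o(m_n)$, and $\delta(n,m)\to1$ if $m/m_n\to\infty$. For $\alpha=1$ the threshold is $m_n=n^{5/6}$.
\end{thm}

Because of the remainder $\eta_n$, the theorem does not give the order of $\delta(n,m)$ for very small $m$. Its Poisson counterparts, Theorems~\ref{thm:urn} and~\ref{thm:lower}, have no remainder.

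In many applications the $\gamma_i$ are i.i.d.\ from a known diffuse law, independently of the weights, and $\tilde B$ is proportional to that law. One can then attach fresh labels to the output, and the upper bound holds for the sequence $(X_1,\dots,X_{n+m})$ itself.

\section{A Good--Turing urn scheme}\label{sec:urn}

To pass from $\Prof_\lambda$ to $\Prof_{e^t\lambda}$, block $i$ should initially grow at the unknown rate $\lambda_i$. The rule of Good (1953) replaces this, for a block of size $x$, by $(x+1)\Phi_{x+1}/\Phi_x$, after smoothing the profile where it is sparse. We use a particular smoothing and run the rule in continuous time.

Let $d$ be large and put $h(x)=(x/d^2)^{1/16}$. Define knots
\[
x_0=\lceil d^{1/4}\rceil,\qquad x_{j+1}=x_j+\lfloor h(x_j)\sqrt{x_j}\rfloor,
\]
stopping at the first knot $x_J\ge d^2$. Every gap is at least $\lfloor d^{1/64}\rfloor\ge10$, and consecutive gaps are comparable. Let $\psi_j$ equal one at $x_j$ and zero at the other knots, and let it be linear between knots and constant on each side of $[x_0,x_J]$. Then $\sum_{j=0}^J\psi_j=1$.

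For $0<j<J$, the $j$th \emph{window} is $W_j=\{x_{j-1},\dots,x_{j+1}\}$. Put $h_j=h(x_j)\le1$ and $\ell_j=x_{j+1}-x_{j-1}\asymp h_j\sqrt{x_j}$. Then
\begin{equation}\label{eq:sumh}
\sum_{0<j<J}h_j^{-4}\le C\sum_{1\le x\le2d^2}h(x)^{-5}x^{-1/2}\le Cd .
\end{equation}
Let $e_{j,0},\dots,e_{j,9}$ be the orthonormal polynomials of degrees $0,\dots,9$ for the uniform law on $W_j$.

Consider the Markov chain on profiles with the following moves, each of which adds one point.
\begin{enumerate}
\item For each $x\ge0$, one block of size $x$ grows at total rate $\psi_0(x)(x+1)\Phi_{x+1}$. When $x=0$, this creates a new block. When $x\ge1$ and $\Phi_x=0$, nothing happens.
\item Let $0<j<J$, and suppose that $N$ blocks have sizes in $W_j$. For a set $A$ of these blocks, with sizes $(Z_k)_{k\in A}$, define the polynomial
\[
\tilde g_A=\frac2N\sum_{k\in A}\sum_{l=0}^9e_{j,l}(Z_k)\,e_{j,l}.
\]
Put $\hat g_A=\tilde g_A$ if $\tilde g_A\ge1/4$ on $[x_{j-1},x_{j+1}]$, and $\hat g_A=1$ otherwise. Each block of size $x\in W_j$ grows at rate
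\[
\psi_j(x)(x+1)\,\EE_A\big[\hat g_A(x+1)/\hat g_A(x)\big],
\]
where $A$ is a uniformly random subset of the other $N-1$ blocks.
\item Each block of size $x$ grows at rate $\psi_J(x)(x+1)$.
\end{enumerate}
The total rate is at most a constant times the number of points, so the chain does not explode.

\begin{definition}[Good--Turing urn scheme]
We call this chain the \emph{Good--Turing urn scheme with parameter $d$}, and write $K_t$ for its transition kernel.
\end{definition}

\begin{thm}\label{thm:urn}
There are absolute constants $C,d_0$ such that, for all $d\ge d_0$, all $t\in[0,1]$ and all $\lambda$ with $|\lambda|<\infty$,
\[
\|\Prof_\lambda K_t-\Prof_{e^t\lambda}\|_{\TV}\le Ct\sqrt d\,\Big(1+\frac{D_d(\lambda)}d\Big).
\]
\end{thm}

If $|\lambda|\le n$ and $d=n^{1/3}$, the bound is $Ctn^{1/6}$. Setting $t=m/n$ explains the exponent $5/6$.

The scheme gives almost every block the wrong rate. With labels, $N$ such mistakes would add up to an error of order $\sqrt N$. The next lemma shows that, without labels, only their average contributes at that order. Its proof combines the shuffling identity used by Axelrod et al.\ (2024) with the convolution method of Poisson approximation (Le Cam, 1960; see also Roos, 2010).

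\begin{lem}\label{lem:hide}
Let $\pi$ be uniform on a finite set, and write $\|\sigma\|^2=\sum_x\sigma(x)^2/\pi(x)$ for a signed measure $\sigma$. Let $Z_i\sim P_i$, $i\le N$, be independent, where $\pi/3\le P_i\le3\pi$. Let $\sigma_1,\dots,\sigma_N$ have total mass zero, norm at most $b$, and average $\bar\sigma$. Then
\[
\Big\|\EE\Big[\sum_i\frac{\sigma_i(Z_i)}{P_i(Z_i)}\ \Big|\ \sum_i\delta_{Z_i}\Big]\Big\|_{L^2}
\le C\big(b+\sqrt N\,\|\bar\sigma\|\big).
\]
\end{lem}

\begin{proof}
Regard a point as a one-element multiset, and multiply measures on multisets by convolution under union. This product is commutative. Put $\chi(\mu\mid Q)^2=\sum\mu^2/Q$. Then $\chi$ is a norm in $\mu$, its square is jointly convex, and Cauchy--Schwarz gives
\begin{equation}\label{eq:submult}
\chi(\mu\mu'\mid QQ')\le\chi(\mu\mid Q)\,\chi(\mu'\mid Q').
\end{equation}
Let $Q_S=\prod_{k\in S}P_k$. Write $Q$ for the full product, and $Q_{-i}$, $Q_{-ij}$ for the products omitting the indicated factors. We must bound $\chi(\sum_i\sigma_iQ_{-i}\mid Q)$.

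If $\sigma$ has mass zero, then $\chi(\sigma\pi^k\mid\pi^{k+1})^2=\|\sigma\|^2/(k+1)$, because the density is an average of $k+1$ centered i.i.d.\ terms. Now let $i\in S$. Each $P_k$ is a mixture that gives weight $1/3$ to $\pi$. Hence $Q_{S\setminus i}$ is a mixture of measures $\pi^kQ'$, with $Q'$ a probability measure and $k\sim\mathrm{Binomial}(|S|-1,1/3)$. Also $Q_S\ge\pi Q_{S\setminus i}/3$. Convexity and \eqref{eq:submult} yield
\begin{equation}\label{eq:first}
\chi(\sigma Q_{S\setminus i}\mid Q_S)^2\le3\|\sigma\|^2\,\EE\frac1{k+1}\le\frac{9\|\sigma\|^2}{|S|}.
\end{equation}
For $i\ne j$, split the indices into two sets of size at least $N/3$ that separate $i$ from $j$. By \eqref{eq:submult} and \eqref{eq:first},
\[
\chi\big(\sigma_i(P_j-P_i)Q_{-ij}\mid Q\big)\le Cb/N .
\]
Finally, $Q_{-i}-Q_{-j}=(P_j-P_i)Q_{-ij}$, and so
\[
\sum_i\sigma_iQ_{-i}=\sum_j\bar\sigma Q_{-j}+\frac1N\sum_{i\ne j}\sigma_i(P_j-P_i)Q_{-ij}.
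\]
The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:urn}]
We may assume that $\lambda_0=0$ and that only finitely many $\lambda_i$ are nonzero. Indeed, we can truncate the sequence and replace $\lambda_0$ by $k$ entries equal to $\lambda_0/k$. This does not increase $D_d$, and both profile laws converge in total variation. From now on $i$ ranges over the nonzero entries.

Let $\mathcal A=\sum_{j=0}^J\mathcal A_j$ be the generator, where $\mathcal A_j$ collects the rates containing $\psi_j$. Let $F$ be a function of the profile with $|F|\le1$. We regard it as a symmetric function of $Z=(Z_i)$, and write $\nabla_iF$ for its increment when $Z_i$ increases by one. Put
\[
\mathcal E_j=\EE\,\mathcal A_jF-\EE\sum_i\psi_j(Z_i)\lambda_i\nabla_iF,\qquad D=D_d(\lambda).
\]
We will show that
\begin{equation}\label{eq:goal}
\Big|\sum_{j=0}^J\mathcal E_j\Big|\le C\big(\sqrt d+D/\sqrt d\big).
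\end{equation}
This suffices. The derivative of $\Prof_{e^s\lambda}F$ at $s=0$ is $\EE\sum_i\lambda_i\nabla_iF$. Hence \eqref{eq:goal}, applied to $e^s\lambda$ and $K_{t-s}F$, bounds the derivative of $s\mapsto\Prof_{e^s\lambda}K_{t-s}F$. Differentiation is justified by the linear growth of the rates. Since $D_d(e^s\lambda)\le eD$, integrating over $[0,t]$ gives the theorem.

\smallskip\noindent\emph{Small blocks.}
Fix $x<x_1$. Condition on $V=\{i:Z_i\in\{x,x+1\}\}$ and on the values outside $V$. Then $S=\Phi_{x+1}$ is a sum of independent Bernoulli variables with means $q_i=\lambda_i/(x+1+\lambda_i)$, $i\in V$, and $F=f(S)$ for some $f$. Define $f(|V|+1)$ to be the value of $F$ after move (1) is attempted at size $x$ in the state $S=|V|$.

Let $S_{-i}$ omit the $i$th summand, and let $\Delta$ be the forward difference. Since $\lambda_i(1-q_i)=(x+1)q_i$, the contribution of $x$ to $\mathcal E_0$ is $\psi_0(x)$ times
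\[
(x+1)\EE[S\,\Delta f(S)]-\sum_{i\in V}\lambda_i(1-q_i)\EE\,\Delta f(S_{-i})
=(x+1)\sum_{i\in V}q_i\,\EE\,\Delta^2f(S_{-i}).
\]
By Lemma~\ref{lem:second}, its absolute value is at most $C(x+1)\sum_Vq_i/(1+\Var S)$. If $\lambda_i\le8x_1$, then $(x+1)q_i\le9x_1q_i(1-q_i)$. The contribution is therefore at most
\[
Cx_1\big(1+\#\{i\in V:\lambda_i>8x_1\}\big).
\]
At most $d^2D$ indices have $\lambda_i>8x_1$, and each lies in $V$ with probability at most $e^{-x_1}$. As $x_1\asymp d^{1/4}$, summing over $x$ gives
\begin{equation}\label{eq:low}
|\mathcal E_0|\le Cx_1^2(1+d^2De^{-x_1})\le C\big(\sqrt d+D/\sqrt d\big).
\end{equation}

\smallskip\noindent\emph{Large blocks.}
When $Z_i\ge1$, put $z_i=\sqrt{Z_i}\log(\lambda_i/Z_i)$. Summation by parts gives $\mathcal E_J=\EE[FG_J]$, where $G_J=\sum_i\zeta_i(Z_i)$ and
\[
\zeta_i(x)=\psi_J(x-1)\frac{(x-\lambda_i)^2}{\lambda_i}
-\big(\psi_J(x)-\psi_J(x-1)\big)(x-\lambda_i)-\psi_J(x).
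\]
The summands are independent and centered, and $\zeta_i(x)=0$ for $x<d^2/2$. Moreover, $|\psi_J(x)-\psi_J(x-1)|\le C/\sqrt x$. Substituting $\lambda_i=Z_ie^{z_i/\sqrt{Z_i}}$ shows that $|\zeta_i(Z_i)|\le Ce^{C|z_i|}$. Lemma~\ref{lem:moment} then gives
\begin{equation}\label{eq:high}
\EE G_J^2\le CD .
\end{equation}

\smallskip\noindent\emph{One window.}
Fix $0<j<J$ and drop it from the notation, so that $W=\{a,\dots,a+\ell\}$ and $a/\ell^2\asymp h^{-2}$. Let $\pi$ be uniform on $W$. For functions on the real interval $[a,a+\ell]$, put
\[
\|g\|_*=\max_{0\le k\le2}\ell^k\sup|g^{(k)}| .
\]
We have $\|e_l\|_*\le C$. Indeed, after rescaling to $[0,1]$, the Gram matrices of the first ten monomials are positive definite and converge to a positive definite limit as $\ell\to\infty$. It follows that $\|\hat g_A\|_*\le C$.

Given $Z_i\in W$, the variable $Z_i$ has density $g_i=e^{\phi_i}$ with respect to $\pi$, where
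\[
\phi_i(x)=\text{constant}+x\log\lambda_i-\log\Gamma(x+1).
\]
Put $\tau_i=h+\ell\sup|\phi_i'|$. For $2\le k\le10$ we have $\ell^k|\phi_i^{(k)}|\le C\ell^k/a^{k-1}\le Ch^k$. Hence
\begin{equation}\label{eq:smooth}
e^{-\tau_i}\le g_i\le e^{\tau_i},\qquad
\ell^k|g_i^{(k)}|\le C\tau_i^ke^{\tau_i}\quad(1\le k\le10).
\end{equation}
For any $x\in W$, we have $\phi_i'=\log(\lambda_i/x)+O(\ell/a)$ throughout the interval. Thus
\begin{equation}\label{eq:tau}
\tau_i\le Ch(1+|z_i|)\qquad\text{whenever }Z_i\in W .
\end{equation}

Call $i$ \emph{regular} if $\tau_i\le1$. This is a non-random property. Let $\Pi g=\sum_{l\le9}\pi(ge_l)e_l$. Since $g_i$ is a probability density, $\|\Pi g_i\|_*\le C$ for every $i$. Since $\Pi$ fixes polynomials of degree at most nine, Taylor's theorem and \eqref{eq:smooth} give
\begin{equation}\label{eq:bias}
\|\Pi g_i-g_i\|_*\le C\tau_i^{10}\qquad\text{for regular }i .
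\end{equation}

Let $V=\{i:Z_i\in W\}$ and $N=|V|$. Let $A$ be a uniformly random subset of $V$, and put $\hat g=\hat g_A$. Each $i\in V$ avoids $A$ with probability $1/2$, so
\[
\mathcal E_j=2\,\EE\sum_{i\in V\setminus A}\psi(Z_i)
\Big[(Z_i+1)\frac{\hat g(Z_i+1)}{\hat g(Z_i)}-\lambda_i\Big]\nabla_iF .
\]
Let $\mathcal G$ be generated by $V$, $A$ and the $Z_k$ with $k\notin V\setminus A$. Given $\mathcal G$, the function $\hat g$ is fixed, and the remaining $Z_i$ are independent with densities $g_i$. Define linear operators
\begin{align*}
\mathcal Tg(x)&=\psi(x)(x+1)\hat g(x+1)\Big[\frac{g(x)}{\hat g(x)}-\frac{g(x+1)}{\hat g(x+1)}\Big],\\
\mathcal Lg(x)&=\mathcal Tg(x-1)-\mathcal Tg(x),
\end{align*}
with $\mathcal Tg(x)=0$ unless $a<x<a+\ell$. Using $\lambda_ig_i(x)=(x+1)g_i(x+1)$ and summing by parts, we obtain
\[
\mathcal E_j=\EE[FG],\qquad G=2\sum_{i\in V\setminus A}\frac{\mathcal Lg_i(Z_i)}{g_i(Z_i)} .
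\]
The operator $\mathcal L$ satisfies
\begin{equation}\label{eq:L}
\pi(\mathcal Lg)=0,\qquad\mathcal L\hat g=0,\qquad|\mathcal Lg|\le Ch^{-2}\|g\|_* .
\end{equation}
For the last bound, note that $\psi(x)(x+1)\hat g(x+1)$ is $O(a)$ with increments $O(a/\ell)$, while the first and second differences of $g/\hat g$ are $O(\|g\|_*/\ell)$ and $O(\|g\|_*/\ell^2)$.

Let $R$ be the set of regular members of $V\setminus A$, and $g_R$ the average of their densities. Form $\tilde G$ from $G$ by replacing the sum over $R$ with its conditional expectation given $\mathcal G$ and $\sum_{i\in R}\delta_{Z_i}$. Since $F$ is symmetric, $\EE[F\tilde G]=\EE[FG]$. Apply Lemma~\ref{lem:hide} to the indices in $R$, with $\sigma_i=(\mathcal Lg_i)\pi$. By \eqref{eq:L}, their average is $\mathcal L(g_R-\hat g)\,\pi$. The irregular terms are conditionally independent and centered, and \eqref{eq:smooth} and \eqref{eq:L} bound their variances. We obtain
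\begin{equation}\label{eq:cond}
\EE[\tilde G^2\mid\mathcal G]\le Ch^{-4}\Big(1+|R|\,\|g_R-\hat g\|_*^2
+\sum_{i\in V:\ \tau_i>1}\tau_i^4e^{3\tau_i}\Big),
\end{equation}
where the middle term is zero if $R$ is empty.

To bound the middle term, condition on $V$, which we may assume has a regular member. Let $\bar g$ be the average of the $g_i$ over the regular members of $V$, and put $\beta=\sum_{i\in V}\min(1,\tau_i)^{20}$.

The polynomial $\tilde g_A$ is an average of $N$ independent polynomials with bounded coefficients in the basis $(e_l)$, and its mean is $N^{-1}\sum_V\Pi g_i$. By \eqref{eq:bias}, this mean is within $CN^{-1}\sum_V\min(1,\tau_i)^{10}$ of $\bar g$. Cauchy--Schwarz gives
\[
N\,\EE\big[\|\tilde g_A-\bar g\|_*^2\mid V\big]\le C(1+\beta).
\]
The same bound holds for $\hat g$. Indeed, $\bar g\ge1/3$, so $\hat g\ne\tilde g_A$ forces $\|\tilde g_A-\bar g\|_*\ge1/12$, whereas $\|\hat g-\bar g\|_*\le C$ always. Next, \eqref{eq:bias} and Cauchy--Schwarz give
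\[
|R|\,\|g_R-\bar g\|_*^2\le C|R|\,\|\Pi g_R-\Pi\bar g\|_*^2+C\beta .
\]
Given its size, $R$ is a simple random sample of the regular members of $V$. Applying the variance formula for such samples to the ten coefficients shows that the first term on the right has bounded expectation. Thus
\[
\EE\big[|R|\,\|g_R-\hat g\|_*^2\mid V\big]\le C(1+\beta).
\]

Let $G_j$ be the average of $\tilde G$ over $A$. Then $\mathcal E_j=\EE[FG_j]$. By \eqref{eq:cond}, \eqref{eq:tau} and the identity $h_j^{16}=x_j/d^2$,
\begin{equation}\label{eq:mid}
\begin{split}
\EE G_j^2&\le Ch_j^{-4}\Big(1+\EE\sum_{i\in V}\tau_i^{20}e^{3\tau_i}\Big)\\
&\le Ch_j^{-4}+C\sum_i\EE\big[\min(1,Z_i/d^2)\,e^{C|z_i|};\ Z_i\in W_j\big].
\end{split}
\end{equation}

\smallskip\noindent\emph{Summing over windows.}
The variable $G_j$ depends only on the set $V_j$ of indices falling in $W_j$ and on their values, and it is centered given $V_j$. If $W_j$ and $W_k$ are disjoint, then, given $V_j$ and $V_k$, the two groups of values are independent with the same conditional laws as before. So $G_j$ and $G_k$ are orthogonal. Distinct windows whose indices agree modulo three are disjoint. Therefore \eqref{eq:sumh}, \eqref{eq:high}, \eqref{eq:mid} and Lemma~\ref{lem:moment} give
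\[
\Big|\sum_{j=1}^J\mathcal E_j\Big|^2\le\EE\Big(\sum_{j=1}^JG_j\Big)^2\le4\sum_{j=1}^J\EE G_j^2\le C(d+D).
\]
Lemma~\ref{lem:moment} applies because every window lies above $x_0\ge d_0^{1/4}$, and $d_0$ may be chosen last. Together with \eqref{eq:low}, this proves \eqref{eq:goal}.
\end{proof}

\section{Optimality of the urn scheme}\label{sec:lower}

We now show that the order $t\sqrt d$ cannot be improved, even by a black box that is told $|\lambda|$. Let $\mathcal H_d$ be the set of $\lambda$ with $\lambda_0=0$ and at most $d$ nonzero entries, each at most $C_0d^2$. The absolute constant $C_0$ is chosen below. Note that $D_d\le d$ on $\mathcal H_d$.

\begin{thm}\label{thm:lower}
For all sufficiently large integers $d$, all $t\in(0,1]$ and all families of kernels $(K^{(v)})_{v\ge0}$,
\[
\sup_{\lambda\in\mathcal H_d}\|\Prof_\lambda K^{(|\lambda|)}-\Prof_{e^t\lambda}\|_{\TV}
\ge\max\Big\{c\min(1,t\sqrt d),\ 1-\frac C{t^2d}\Big\}.
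\]
\end{thm}

Separating the blocks enough to recover all their labels would cost a logarithm. We instead allow neighboring blocks to be confused, and compare information densities in the manner of Verd\'u and Han (1994).

\begin{proof}
Let $L\ge2$ be a large constant, and put $s=Ld$ and $C_0=9L^2$. Let $\theta_1,\dots,\theta_d$ be independent fair bits, and set
\[
\lambda_j=s^2+(Lj+\theta_j)s\in[s^2,3s^2].
\]
Then $u\lambda\in\mathcal H_d$ for $1\le u\le e$. Put $\epsilon=e^t-1$. Given $\theta$, let $Z_j\sim\Poi(\lambda_j)$ and $Z_j'-Z_j\sim\Poi(\epsilon\lambda_j)$, all independent. Call the two profiles $\Phi$ and $\Phi'$. As $d$ is known, they also determine the numbers of zeros. Let
\[
\imath=\log\frac{p(\Phi\mid\theta)}{p(\Phi)},\qquad
\imath'=\log\frac{p'(\Phi'\mid\theta)}{p'(\Phi')}
\]
be the information densities, with means $I$ and $I'$.

Let $\rho_k$ be the rank of $Z_k$ in increasing order, with ties broken uniformly. By a sixth moment bound, indices $k\ne l$ are ranked out of order with probability at most $C(L|k-l|)^{-6}$. If $\rho_k=j<k$, then $k$ is out of order with some $l\le j$, and the case $j>k$ is symmetric. Hence
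\begin{equation}\label{eq:rank}
\PP\{\rho_k=j\mid\theta\}\le CL^{-6}|k-j|^{-5},\qquad k\ne j,
\end{equation}
with $C$ independent of $L$. The same holds for $Z'$.

\smallskip\noindent\emph{The means differ by at least $ctd$.}
Let $\Xi$ be the multiset of pairs $(Z_k,Z_k')$. It can be generated from $\Phi'$ by binomial thinning, without knowing $\theta$, and it determines $\Phi$ and $\Phi'$. Let $k(j)$ be the index of rank $j$, and put $T_j=Z'_{k(j)}-Z_{k(j)}$. This variable can be generated from $\Xi$. By the chain rule for mutual information,
\[
I'-I=I(\theta;\Xi\mid\Phi)\ge\sum_jI(\theta_j;T_j\mid\mathcal F_j),
\qquad\mathcal F_j=\sigma(\Phi,\theta_1,\dots,\theta_{j-1}).
\]
Put $\xi=\theta_j-\EE[\theta_j\mid\mathcal F_j]$. The two possible laws of $Z_j$ have Hellinger affinity at least $e^{-1/8}$, so
\[
\EE[\xi\theta_j]=\EE\xi^2\ge\EE\Var(\theta_j\mid Z_j)\ge c_1
\]
for some $c_1>0$ independent of $L$.

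Let $Y=T_j-\epsilon(s^2+Ljs)$. Given $\theta$, $Z$ and the ranks, $Y$ has mean $\epsilon(s\theta_j+\lambda_{k(j)}-\lambda_j)$ and variance at most $3\epsilon s^2$. By \eqref{eq:rank}, $\EE(\lambda_{k(j)}-\lambda_j)^2\le Cs^2L^{-4}$. Fixing $L$ large, we get
\[
\EE[\xi Y]\ge c_1\epsilon s/2,\qquad\EE Y^2\le C\epsilon s^2 .
\]
Pinsker's inequality and Cauchy--Schwarz now give
\[
I(\theta_j;T_j\mid\mathcal F_j)\ge2\,\EE\big(\EE[\xi\mid\mathcal F_j,T_j]\big)^2
\ge\frac{2(\EE[\xi Y])^2}{\EE Y^2}\ge ct .
\]
Thus $g:=I'-I\ge ctd$.

\smallskip\noindent\emph{The variances are at most $Cd$.}
Let $q_k$ be the law of $Z_k$ given $\theta_k$, and $\bar q_k$ its marginal law. Put
\[
U(q)=\log\sum_{\omega}\prod_k\frac{q_k(Z_{\omega(k)})}{q_k(Z_k)},
\]
where $\omega$ ranges over permutations of $\{1,\dots,d\}$. Then
\[
\imath=\sum_k\log\frac{q_k(Z_k)}{\bar q_k(Z_k)}+U(q)-U(\bar q).
\]
The terms of the first sum are independent. Each is at most $\log2$, and the exponential of its negative has mean one. So this sum has variance at most $Cd$.

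Let $U$ be either $U(q)$ or $U(\bar q)$, and define $U_j$ by keeping only the permutations that fix $j$. Then $U_j$ does not depend on $(\theta_j,Z_j)$. By Bayes' rule, $e^{U_j-U}$ is the posterior probability of the rank that $j$ actually has. The posterior is given $(\Phi,\theta)$ in the first case, and given $\Phi$ in the second. Consequently
\[
\EE\big[(1+|\rho_j-j|)^{-2}e^{U-U_j}\big]\le\sum_k(1+|k-j|)^{-2}\le3 .
\]
Thus $U-U_j\ge0$ exceeds $2\log(1+|\rho_j-j|)$ by a variable with an exponential upper tail. By \eqref{eq:rank}, $\EE(U-U_j)^2\le C$. The Efron--Stein inequality gives $\Var U\le\sum_j\EE(U-U_j)^2\le Cd$. Hence $\Var\imath\le Cd$, and in the same way $\Var\imath'\le Cd$.

\smallskip\noindent\emph{A test.}
Let
\[
E=\{(\theta,\varphi):p'(\varphi\mid\theta)>e^{I+2g/3}p'(\varphi)\}.
\]
Chebyshev's inequality gives $\PP\{(\theta,\Phi')\in E\}\ge1-Cd/g^2$. For each fixed $\varphi$, Markov's inequality gives $\PP\{(\theta,\varphi)\in E\}\le e^{-I-2g/3}$.

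Let $\hat\Phi$ be the output of $K^{(|\lambda|)}$ on input $\Phi$. On the event $\imath\le I+g/3$, the joint law of $(\theta,\Phi)$ is at most $e^{I+g/3}$ times the product of its marginals. Summing over the $d+1$ possible values of $|\lambda|$, we find
\[
\PP\{(\theta,\hat\Phi)\in E\}\le\PP\{\imath>I+g/3\}+(d+1)e^{-g/3}\le Cd/g^2 .
\]
So the error, averaged over $\theta$, is at least $1-C_1/(t^2d)$ for an absolute constant $C_1$.

Finally, put $t_0=\sqrt{2C_1/d}$, which is at most $1/2$ for large $d$. If $t\ge t_0$, the error is at least $1/2$. If $t<t_0$, let $k=\lceil t_0/t\rceil$, and apply the kernels indexed by $|\lambda|,e^t|\lambda|,\dots,e^{(k-1)t}|\lambda|$ in turn. If the supremum in the theorem is $\delta$, the composition has error at most $k\delta$ at time $kt\in[t_0,1]$. Therefore $\delta\ge1/(2k)\ge ct\sqrt d$.
\end{proof}

\section{Generalization to samples of fixed size}\label{sec:fixed}

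We now prove Theorem~\ref{thm:main}. Constants may depend on the model, $\alpha$ and $M$. All $o(1)$ terms are uniform over $\mathcal S(\alpha,M)$ and over the values of $m$ considered. Put $b=n^{2/3}$, so that $\sqrt n=o(b)$ and $b=o(m_n)$.

For partitions we use two standard facts. Given $B$, the profile of an independent $\Poi(s)$ number of terms has law $\Prof_{sw}$. Also, keeping $k$ uniformly chosen points of a larger sample gives a sample of size $k$.

\begin{proof}[Proof of the upper bound]
We may assume that $m\le m_n$. Take $d=n^{\alpha/(1+2\alpha)}$. Then $n/\sqrt d=m_n$, and \eqref{eq:class} gives
\begin{equation}\label{eq:ED}
\EE D_d(nw)\le M(n/d^2)^\alpha=Md .
\end{equation}
We bound the error given $B$ and then average over $B$.

For partitions, keep a $\Poi(n-b)$ number of the $n$ points. Apply $K_t$ with $e^t=(n+m+b)/(n-b)$, and then keep $n+m$ of the resulting points. If too few points are available at either stage, return anything. Under the exact Poisson laws this has probability $o(1)$. By Theorem~\ref{thm:urn} and \eqref{eq:ED}, the error is at most $C(m+2b)/m_n+o(1)$, as required.

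For the other two models we first set aside the heaviest atoms. Put $u_n=1/\log n$, and draw $u$ uniformly from $[u_n,2u_n]$. Call atom $i$ \emph{heavy} if $w_i>u$. The black box guesses that a block is heavy if its size $S_i$ exceeds $nu$. We have $\Var(S_i/n)\le Cw_i(1+w_i)/n$. If $w_i<u_n/2$, Chebyshev's inequality bounds the probability of a wrong guess by $Cw_i/(nu_n^2)$. If $w_i\ge u_n/2$, averaging over $u$ bounds it by
\[
u_n^{-1}\EE|S_i/n-w_i|\le Cw_iu_n^{-3/2}n^{-1/2}.
\]
Since $\EE\sum w_i\le M$, all guesses are correct with probability $1-o(1)$. We may therefore suppose that the heavy blocks and the other blocks are supplied separately. The two parts are independent given $B$ and $u$.

The light atoms have $p_i\le Cw_i\le Cu_n$. By Lemma~\ref{lem:poisson}, at each of the sample sizes $n$ and $n+m$, their counts are within relative entropy $Cu_n\sum w_i$ of independent Poisson variables with the same means. By Pinsker's inequality, this replacement costs $o(1)$ in expected total variation. We apply $K_t$, with $e^t=1+m/n$, to the profile of the light atoms and the diffuse part. Its error is at most $Cm/m_n+o(1)$.

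To each heavy block we add $m$ independent multiplicities drawn from the model with the estimated weight $\hat w_i=S_i/n$. For one Bernoulli multiplicity, the squared Hellinger distance between the estimated and true laws has mean at most $1/n$. A negative binomial multiplicity of weight $w$ is $\Poi(wH)$, with $H$ a gamma variable of shape $r$ and mean one. The squared distance in that case is at most $(\sqrt{\hat w_i}-\sqrt{w_i})^2$, whose mean is at most $(1+w_i/r)/n$. For heavy atoms, both bounds are at most $Cw_i/(nu_n)$. Squared Hellinger distance is subadditive over products, so the expected total is at most $Cm/(nu_n)=o(1)$. Joining the two parts completes the construction.
\end{proof}

\begin{proof}[Proof of the lower bound]
The claim is trivial for $m<4b$. Since $\delta(n,m)$ is non-decreasing in $m$ and $m_n=o(n)$, it suffices to treat $4b\le m\le n$.

Take $d=\lfloor\gamma n^{\alpha/(1+2\alpha)}\rfloor$ for a small constant $\gamma$. For $\lambda\in\mathcal H_d$ and $n'\ge n$, the weights $w_j=\lambda_j/n'$ are at most $C_0d^2/n=o(1)$, and
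\[
\sum_j\min(1,sw_j)\le d\,(sC_0d^2/n)^\alpha\le s^\alpha/2,\qquad s\ge1 .
\]
In particular, they sum to at most $1/2$ and satisfy \eqref{eq:class}.

For Bernoulli and negative binomial processes, take $n'=n$. By Lemma~\ref{lem:poisson}, the profiles at sizes $n$ and $n+m$ are within $o(1)$ of $\Prof_\lambda$ and $\Prof_{e^t\lambda}$, where $e^t=1+m/n$. A black box with error $\delta$ thus has error at most $\delta+o(1)$ on $\mathcal H_d$.

For partitions, take $n'=n+b$ and add an atom of weight $1-\sum w_j$. Condition \eqref{eq:class} still holds because $M\ge2$. Given $|\lambda|$ and a profile with law $\Prof_\lambda$, append an independent block of size $\Poi(n'-|\lambda|)$. Keep $n$ points, apply the black box, keep a $\Poi(n+m-b)$ number of points, and delete the largest block. Under the exact laws, both subsampling steps succeed and the deleted block belongs to the added atom, with probability $1-o(1)$. The result is therefore within $\delta+o(1)$ of $\Prof_{e^t\lambda}$, where $e^t=(n+m-b)/(n+b)$.

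In all three models $t\le1$ and $t\sqrt d\ge cm/m_n$. Theorem~\ref{thm:lower} completes the proof.
\end{proof}

\appendix

\section{Estimates for Poisson and Bernoulli variables}

\begin{lem}\label{lem:moment}
For every $a>0$ there are constants $x_a\ge2$ and $C_a$ such that the following holds for all $\lambda>0$ and $d\ge1$. If $Z\sim\Poi(\lambda)$ and $z=\sqrt Z\log(\lambda/Z)$, then
\[
\EE\big[\min(1,Z/d^2)\,e^{a|z|};\ Z\ge x_a\big]\le C_a\min(1,\lambda/d^2).
\]
\end{lem}

\begin{proof}
Let $\Lambda(x)=x\log(x/\lambda)-x+\lambda$. The inequality $e^v-1-v\ge c\min(v^2,|v|)$ gives $\Lambda(Z)\ge c\min(z^2,\sqrt Z|z|)$. Hence $a|z|\le\Lambda(Z)/4+C_a$ on $\{Z\ge x_a\}$, for $x_a$ large. Chernoff's bound gives $\PP\{\Lambda(Z)>v\}\le2e^{-v}$, so $\EE e^{\Lambda(Z)/2}\le C$. For $\lambda\ge1$, the claim follows from Cauchy--Schwarz and $\EE Z^2\le2\lambda^2$. For $\lambda<1$, use $\PP\{Z=x\}\le e^{-\Lambda(x)}\le(e\lambda/x)^x$ to bound the expectation by
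\[
C_ad^{-2}\sum_{x\ge2}x(e\lambda/x)^{3x/4}\le C_a\lambda/d^2 .\qedhere
\]
\end{proof}

The next bound is classical.

\begin{lem}\label{lem:second}
If $S$ is a finite sum of independent Bernoulli variables and $|f|\le1$, then $|\EE\,\Delta^2f(S)|\le C/(1+\Var S)$.
\end{lem}

\begin{proof}
We may assume that $v=\Var S\ge2$. Split $S$ into two independent sums, each with variance at least $v/3$. Each has a unimodal mass function with maximum at most $C/\sqrt v$, so its first difference has $\ell^1$ norm at most $C/\sqrt v$. The second difference of the mass function of $S$ is the convolution of these two differences.
\end{proof}

\begin{lem}\label{lem:poisson}
Let $P$ be $\mathrm{Binomial}(k,p)$ or $\mathrm{NB}(k,p)$, with $0<p<1$ and mean $\mu$. The relative entropy of $P$ with respect to $\Poi(\mu)$ is at most $p^2/(1-p)$.
\end{lem}

\begin{proof}
Kontoyiannis, Harremo\"es and Johnson (2005) deduce the following from a logarithmic Sobolev inequality of Bobkov and Ledoux. If $S\sim P$ has mean $\mu$, and its support is $\{0,1,\dots\}$ or an initial segment of it, then this relative entropy is at most
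\[
\mu\,\EE\Big(\frac{(S+1)P(S+1)}{\mu P(S)}-1\Big)^2 .
\]
The bracket equals $(\mu-S)/(k(1-p))$ in the binomial case and $p(S-\mu)/\mu$ in the negative binomial case. Both give $p^2/(1-p)$.
\end{proof}

\end{document}
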